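# Exact group selection in quantile regression can fail for stronger signals: the minimax threshold up to logarithmic factors

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine, up to logarithmic factors, the signal strength needed to identify the groups of predictors that act on a conditional quantile. The design is sub-Gaussian and well conditioned, with unknown law. The conditional density is Lipschitz, bounded, and bounded below at the quantile, and may otherwise depend arbitrarily on the predictors. There are $n$ observations, polynomially many predictors, and at most $s$ active groups of size $m$, with $sm\le n^{1-\eta}$ for a fixed $\eta>0$. The threshold turns out to depend on the total size of the signal. If all active groups have norm between $a$ and $2a$, exact selection is possible when $a$ exceeds $\max\{m^{1/4}n^{-1/2},(sm)^{3/4}/n\}$ and lies outside the interval $[sm/n,\,1/s]$. Apart from logarithmic margins, it is impossible otherwise. As $a$ grows, selection can therefore become possible, then impossible, then possible again. The lower bound holds for every procedure, even under a known Gaussian design. The upper bound is attained by one polynomial-time procedure that knows $s$ and $\eta$ but not the signal strength.

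**Keywords** Group selection · Heterogeneity · Minimax lower bound · Phase transition · Pseudo-quantile · Quantile regression

## 1 Introduction

Gene-based association studies ask which genes affect a trait, and each gene contributes tens or hundreds of predictors. Quantile regression (Koenker and Bassett 1978) suits such studies because a gene may act on one part of the trait's distribution and leave another unchanged. Ouhourane et al. (2021) built a group penalized pseudo-quantile method for this purpose. Their simulations judge it by whether it keeps the groups active at a given level and discards the others, including heteroscedastic predictors that are null at that level. This raises the question of when any method can do so.

For individual predictors, the sufficient conditions have weakened steadily. With $s$ active predictors among $p$, Wang et al. (2012) showed that the oracle fit is a local minimizer of a nonconvex criterion when the signals dominate $n^{-1/2}\max\{s,\sqrt{\log p}\}$. Fan et al. (2014) computed that fit for signals of order $\sqrt{s\log p/n}$. Tan et al. (2022) reached $\sqrt{\log p/n}$ by smoothing the check function, under restrictions on the growth of $s$. Jacobson et al. (2026) consider selection over a range of quantile levels.

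For groups of size $m$, Kato (2011) obtained group-lasso error bounds of order $\sqrt{sm/n}$, up to logarithms. These permit selection by thresholding at that level. Ciuperca (2019) studied the adaptive group lasso, and Lv and Wang (2026) a smoothed loss with a group cardinality penalty. In Gaussian mean models much weaker groups can be found. The threshold there is $m^{1/4}/\sqrt n$ up to logarithms (Kolar et al. 2011; Butucea et al. 2023), which is the rate for testing a group rather than estimating it (Ingster et al. 2010). These results do not say whether the testing rate survives in a heterogeneous quantile model.

In this work we find the minimax threshold, up to logarithmic factors, for Lipschitz conditional densities, well-conditioned sub-Gaussian designs, polynomial $p$ and $sm\le n^{1-\eta}$. It is the sum of the testing rate and two further terms, both of which grow with the total signal. The active groups form a background that cannot be estimated accurately, and heterogeneity can use this background to conceal a group. Strengthening all groups can strengthen the background faster than it reveals any one of them.

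For example, let $s=n^{1/3}$ and $m=n^{1/2}$, and let all active groups have norm of order $a$. Up to logarithms, the minimax picture is as follows.

| Group norm $a$ | below $n^{-3/8}$ | $n^{-3/8}$ to $n^{-1/3}$ | $n^{-1/3}$ to $n^{-1/6}$ | above $n^{-1/6}$ |
|---|---|---|---|---|
| Exact selection | impossible | possible | impossible | possible |

On this polynomial scale, the reversal needs both groups and quantiles. It does not occur for $m=1$, or in mean regression.

Our procedure uses unbiased products of independent matrix estimates, as in higher-order influence functions (Robins et al. 2008) and Kong and Valiant (2018). Omitting products of several fine-scale terms is also an idea of Robins et al., and our screening step is a pursuit in the style of Needell and Tropp (2009). Errors of order dimension over sample size are familiar from functional estimation (Koltchinskii and Zhilova 2021; Lin et al. 2024). The lower bound draws on oscillating perturbations from deconvolution (Fan 1991), hidden-direction models (Diakonikolas et al. 2017), and second-moment control of posterior overlaps (Banks et al. 2018).

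Section 2 states the two main theorems and builds the procedure. Section 3 works out three scenarios, and Sect. 4 is a discussion. All proofs are in the Supplementary material.

## 2 Exact group selection and its signal threshold

Let $(y_i,x_i)$, $i=1,\dots,n$, be independent copies of $(y,x)\in\mathbb R\times\mathbb R^p$. The predictors form $K$ disjoint groups. Group 1 is the intercept and the others have size $m$. For a fixed $\tau\in(0,1)$,

$$y=x^\top\beta+\varepsilon,\qquad P(\varepsilon\le0\mid x)=\tau. \tag{1}$$

We write $\beta_k$ for the coefficients of group $k$, $\beta_{-1}$ for all coefficients except the intercept, and $S=\{k\ge2:\beta_k\ne0\}$. Unmarked norms are Euclidean or operator norms. Fix $B\ge1$ and $\eta\in(0,1)$, and assume the following.

* **(C1)** For every unit vector $u$, $\|u^\top x\|_{\psi_2}\le B$ and $E(u^\top x)^2\ge1/B$.
* **(C2)** Given $x$, the error has a density $f(\cdot\mid x)$ that is bounded by $B$, is $B$-Lipschitz, and satisfies $f(0\mid x)\ge1/B$.
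* **(C3)** $|S|\le s$, where $2\le s<K$, $sm\le n^{1-\eta}$ and $p\le n^B$.

Predictors may be correlated within and between groups, and only the $\tau$th quantile has to be linear.

Let $\mathcal P(a,r)$ be the set of laws satisfying (1), (C1)–(C3) and

$$\min_{k\in S}\|\beta_k\|\ge a,\qquad \|\beta_{-1}\|\le r.$$

We take $a>0$ and $2a\sqrt s\le r\le\infty$, so that there is room for $s$ active groups. Let $\mathcal Q(a)\subset\mathcal P(a,2a\sqrt s)$ consist of the laws whose active groups all have norm in $[a,2a]$. Put

$$L=\log n,\qquad t=\frac{m^{1/4}}{\sqrt n},\qquad h=\sqrt{\frac{sm}{n}},\qquad \bar r=\min(r,h),$$

and define

$$a^*(r)=t+\bar r^{\,2}+(\bar r\,t^2h^2)^{1/3}. \tag{2}$$

**Theorem 1** *There are constants $c_*=c_*(\eta)$ and $n_0=n_0(B,\eta,\tau)$ with the following property. If $n\ge n_0$, $r\ge2a\sqrt s$ and $a\ge L^{c_*}a^*(r)$, then the output $\hat S$ of Algorithm 2 satisfies*

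$$\sup_{P\in\mathcal P(a,r)}P(\hat S\ne S)\le 1/n.$$

*The algorithm runs in polynomial time. It uses $\tau$, $s$ and $\eta$, but not $a$, $r$, $B$ or the law of $x$.*

**Theorem 2** *Let $B$ exceed a constant depending on $\tau$. If $r\ge2a\sqrt s$ and $a\le L^{-9}a^*(r)$, then, as $n\to\infty$,*

$$\inf_{\hat S}\ \sup_{P\in\mathcal P(a,r)}P(\hat S\ne S)\ge\tfrac12-o(1),$$

*where the infimum is over all procedures. The bound still holds if the non-intercept predictors are known to be independent standard normal variables. For $r=2a\sqrt s$, it holds over $\mathcal Q(a)$.*

Theorems 1 and 2 are proved in Sects. 4 and 5 of the Supplementary material. The rest of this section constructs the procedure.

We write $X\preccurlyeq Y$ if $X\le L^{c'}Y$ for all large $n$, with $c'$ depending only on $\eta$. Constants $c$, $C$ and the meaning of "large" may depend on $(B,\eta,\tau)$. An event has *overwhelming probability* if its complement has probability $O(n^{-j})$ for every $j$. The sample is divided into batches of size $N=\lfloor n/L^3\rfloor$. The procedure uses $O(L^2)$ batches, and each step takes fresh ones.

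### 2.1 A pilot fit with the group-lasso penalty

Let $\rho_\tau(u)=u\{\tau-\mathbb 1(u\le0)\}$, $\lambda=L^2\sqrt{m/N}$ and $\varrho=L\lambda\sqrt s$. On one batch, let $\tilde\beta$ minimize, to within $1/n$,

$$\frac1N\sum_i\rho_\tau(y_i-x_i^\top v)+\lambda\sum_{k=1}^K\|v_k\|. \tag{3}$$

If $\|\tilde\beta_{-1}\|>2\varrho$, form $\beta^0$ by keeping the intercept and the $s$ largest other groups of $\tilde\beta$. Otherwise, let $\beta^0$ have zero slopes, with the sample $\tau$-quantile of the batch responses as its intercept. Put $\gamma=\beta-\beta^0$.

**Proposition 1** *Under (C1)–(C3), with overwhelming probability,*

$$\|\gamma\|\preccurlyeq\min(\|\beta_{-1}\|,h)+n^{-1/2}. \tag{4}$$

The proof is in Sect. 1 of the Supplementary material. From now on we condition on a pilot satisfying (4). In particular, $\|\gamma\|\preccurlyeq h$.

### 2.2 Group norms from pseudo-quantile Hessians

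On a batch, define

$$\hat z=\frac1N\sum_i x_i\{\tau-\mathbb 1(y_i\le x_i^\top\beta^0)\},$$

$$\hat J_\delta=\frac1{N\delta}\sum_i x_ix_i^\top\,\mathbb 1\{(\tau-1)\delta\le y_i-x_i^\top\beta^0\le\tau\delta\},$$

and let $z$ and $J_\delta$ be their means. The matrix $\hat J_\delta$ is the Hessian at $\beta^0$ of the second pseudo-quantile loss in Ouhourane et al. (2021), which is due to Aravkin et al. (2014). Let $J=E\{f(-x^\top\gamma\mid x)xx^\top\}$ be the limit of $J_\delta$ as $\delta\to0$.

Let $A$ be a set of groups and $\Pi$ the projection on its coordinates. Matrices and vectors indexed by $A$ are padded with zeros. We need the group norms of $\beta^0+\gamma^A$ and $g^A$, where

$$\gamma^A=J_{AA}^{-1}J\gamma,\qquad g^A=J(\gamma-\gamma^A).$$

The first vector is the best correction to the pilot within $A$. The second is the score that remains after this correction.

The smoothing level required can be so small that $(\hat J_\delta)_{AA}$ is singular. We therefore expand $J_{AA}^{-1}$ over several smoothing levels. For $\delta\in[n^{-1/2},h]$, set

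$$M=\lceil3/\eta\rceil,\qquad\kappa=\delta^{1/(M+1)},\qquad\delta_j=\kappa^{j+1}\quad(j\ge0).$$

Compute $H=\{(\hat J_{\delta_0})_{AA}\}^{-1}$ on one batch, with $H=0$ if the inverse does not exist. On any other batch, define

$$\hat F_0=\hat J_{\delta_0},\qquad\hat F_j=\hat J_{\delta_j}-\hat J_{\delta_{j-1}}\quad(j\ge1),$$

$$\hat E_1=\Pi-H\hat J_{\delta_1}\Pi,\qquad\hat E_j=-H\hat F_j\Pi\quad(j\ge2).$$

With superscripts denoting distinct batches, let

$$V=\sum_{j_1+\dots+j_l\le M}\hat E^{(l)}_{j_l}\cdots\hat E^{(1)}_{j_1}H\hat z^{(0)}, \tag{5}$$

$$W=\hat z^{(0)}-\sum_{j_0+j_1+\dots+j_l\le M}\hat F^{(M+1)}_{j_0}\hat E^{(l)}_{j_l}\cdots\hat E^{(1)}_{j_1}H\hat z^{(0)}. \tag{6}$$

The sums run over $l\ge0$, $j_0\ge0$ and $j_1,\dots,j_l\ge1$, so their number of terms depends only on $\eta$. Compute an independent copy $(V',W')$ with the same $H$, and put

$$\hat a_k=\langle\beta^0_k+V_k,\ \beta^0_k+V'_k\rangle_+^{1/2},\qquad\hat g_k=\langle W_k,W'_k\rangle_+^{1/2}. \tag{7}$$

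**Proposition 2** *Assume (C1)–(C3) and (4). Let $A$ have at most $3L^2s$ groups, and let $A$ and $\delta\in[n^{-1/2},h]$ be independent of the batches used. For some $c_1=c_1(\eta)$, put*

$$\nu=L^{c_1}t\,(1+h/\sqrt\delta),\qquad\Delta=L(\delta\|\gamma\|+\|\gamma\|^2). \tag{8}$$

*Then, with overwhelming probability, every set $G$ of groups satisfies*

$$\Big\{\sum_{k\in G}(\hat g_k-\|g^A_k\|)^2\Big\}^{1/2}\le\nu\sqrt{|G|}+\Delta.$$

*The same bound holds for the errors $\hat a_k-\|\beta^0_k+\gamma^A_k\|$.*

The proof is in Sect. 2 of the Supplementary material.

### 2.3 Groupwise pursuit and the choice of smoothing level

**Algorithm 1** Groupwise pursuit at smoothing level $\delta$

1. Let $A$ consist of group 1 and the nonzero groups of $\beta^0$.
2. Repeat $\lceil L^2\rceil$ times: compute the $\hat g_k$ on fresh batches, and add to $A$ the $s$ groups outside $A$ with the largest $\hat g_k$, or all of them if fewer remain.
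3. Compute $\hat a_k$ on fresh batches for $k\in A$, and set $\hat a_k=0$ otherwise. Return $\hat a=(\hat a_2,\dots,\hat a_K)$.

**Proposition 3** *Assume (C1)–(C3) and (4), and let $\delta\in[n^{-1/2},h]$. With overwhelming probability, the output of Algorithm 1 has both of the following properties.*

*(a) $\{\sum_{k\ge2}(\hat a_k-\|\beta_k\|)^2\}^{1/2}\le L^2(\nu\sqrt s+\Delta)$.*

*(b) If $\min_{k\in S}\|\beta_k\|\ge L(\nu+\Delta)$, then $|\hat a_k-\|\beta_k\||\le\nu+\Delta$ for all $k\ge2$.*

The proof is in Sect. 3 of the Supplementary material.

Formula (8) explains (2). The noise is at least $t$, and linearizing the score costs $\bar r^{\,2}$. Balancing the extra noise $th/\sqrt\delta$ against the smoothing bias $\delta\bar r$ gives the third term. Since $r$ is unknown, we first estimate it.

**Algorithm 2** Exact group selection

1. Compute the pilot $\beta^0$.
2. Run Algorithm 1 with $\delta=h$, and set $\hat r=\min\{h,\ 2\|\hat a\|+L^{c_1+3}t\sqrt s\}$.
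3. Run Algorithm 1 again with $\delta=\min\{h,\ (th/\hat r)^{2/3}\}$.
4. Return $\hat S=\{k\ge2:\hat a_k>L^{c_2}a^*(\hat r)\}$, where $c_2=c_2(\eta)$ is fixed in the proof of Theorem 1.

## 3 Three scenarios

Along a sequence of classes, we call selection *possible* if the worst-case error probability of Algorithm 2 tends to zero. We call it *impossible* if that of every procedure is at least $1/2-o(1)$. Conditions (C1)–(C3) are in force, with $B$ sufficiently large. The three corollaries are proved in Sect. 6 of the Supplementary material.

### 3.1 Scenario 1: a minimum signal condition alone

**Corollary 1** *Over $\mathcal P(a,\infty)$, the threshold between possible and impossible selection is, up to logarithmic factors,*

$$\frac{m^{1/4}}{\sqrt n}+\frac{sm}{n}.$$

This is polynomially smaller than the level $\sqrt{sm/n}$ obtained by thresholding a group-lasso error bound. For $m=1$, it shows that the condition $a\gtrsim\sqrt{\log p/n}$ cannot suffice once $s$ exceeds $\sqrt n$ by a power of $n$. Some restriction on $s$ is thus unavoidable in results such as that of Tan et al. (2022).

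### 3.2 Scenario 2: groups of comparable strength

**Corollary 2** *Let $s=\lfloor n^\sigma\rfloor$, $m=\lfloor n^\mu\rfloor$ and $a=n^{-\xi}$, with $\sigma,\xi>0$, $\mu\ge0$ and $\sigma+\mu<1$. Put*

$$\xi_*=\min\Big\{\frac12-\frac\mu4,\ 1-\frac34(\sigma+\mu)\Big\}.$$

*Selection over $\mathcal Q(a)$ is possible if $\xi<\xi_*$ and either $\xi<1-\sigma-\mu$ or $\xi>\sigma$. It is impossible if $\xi>\xi_*$, or if $1-\sigma-\mu<\xi<\sigma$.*

All four phases of the table in Sect. 1 appear when $1-\sigma-\mu<\sigma<\xi_*$, that is, when

$$s^2m\gg n,\qquad s^2\sqrt m\ll n,\qquad s^7m^3\ll n^4.$$

The first two conditions are incompatible for $m=1$. In mean regression, $a\ge L^{c_*}t$ suffices whatever the total signal; see the remark in Sect. 4 of the Supplementary material.

### 3.3 Scenario 3: smoother densities

No finite amount of smoothness removes the reversal.

**Corollary 3** *Fix an integer $j\ge1$. Restrict $\mathcal Q(a)$ to conditional densities whose first $j$ derivatives are bounded by $B$, with $B$ large in terms of $\tau$ and $j$. Take $\eta=1/\{10(j+1)\}$, $s=\lfloor n^{1/5}\rfloor$, $m=\lfloor n^{4/5-\eta}\rfloor$ and $a=n^{-\xi}$. Selection is possible for $1/5<\xi<1/4$, impossible for $1/20<\xi<1/10$, and possible for $0<\xi<\eta$.*

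## 4 Discussion

Under (C1)–(C3), the signal a group needs in order to be selected depends on the other active groups. The proof of Theorem 2 exhibits two ways in which they can conceal it. Their unresolved effect blurs fine features of the error density, and these features can move the quantile. Also, a small interaction in the density between the group and the background can cancel the group's marginal association. Neither mechanism needs correlated predictors.

The smoothing level of the pseudo-quantile loss acquires a statistical role here. Its best value in our procedure depends on the total signal, and can be too small for the empirical Hessian to be inverted.

The results have limits. The two bounds differ by powers of $\log n$, and the procedure needs an upper bound on the number of active groups. It uses extensive sample splitting, and we make no claim about its performance in small samples. The impossibility statements concern the worst case over heterogeneous errors, not every error law. We have not determined the full threshold for smoother densities, for nearly singular groups, or for $sm$ of order $n$ and beyond.

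---

# Supplementary material

Throughout, $n$ is large and $q=\lceil L^2\rceil$. For a scalar random variable, $\|X\|_q$ is its $q$th moment norm, so $|X|\le e\|X\|_q$ except with probability $e^{-q}$. We often use $n^{-1/2}\le t\le t\sqrt s\le h\le n^{-\eta/2}$.

## 1 Proof of Proposition 1

We first show that $\|\tilde\beta-\beta\|\le\varrho$, by an argument of the type used by Belloni and Chernozhukov (2011) and Kato (2011). Let $\|u\|_{2,1}=\sum_k\|u_k\|$ and $s'=s+1$. Let $Z(u)$ be the centered batch average of $\rho_\tau(\varepsilon-x^\top u)-\rho_\tau(\varepsilon)$.

The check function is 1-Lipschitz. Symmetrization and contraction (Ledoux and Talagrand 1991, Theorem 4.12) give, with independent random signs $\epsilon_i$,

$$\Big\|\sup_{\|u\|_{2,1}\le R}|Z(u)|\Big\|_q\le4R\,\Big\|\max_k\Big\|\frac1N\sum_i\epsilon_ix_{ik}\Big\|\Big\|_q\le CR\sqrt{\frac{mq}N},$$

where we used $K^{1/q}\le e$. Take $R=8\sqrt{s'}\varrho$. With overwhelming probability the supremum is at most $\lambda R/2$.

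For $\|u\|\le\varrho=o(1)$, (C1) and (C2) give

$$E\{\rho_\tau(\varepsilon-x^\top u)-\rho_\tau(\varepsilon)\}\ge\frac{E(x^\top u)^2}{2B}-\frac B6E|x^\top u|^3\ge c\|u\|^2.$$

Put $\|u\|_*=\max\{\|u\|,\|u\|_{2,1}/(8\sqrt{s'})\}$, and suppose $\|\tilde\beta-\beta\|_*\ge\varrho$. By convexity, there is a $u$ with $\|u\|_*=\varrho$ such that (3) at $\beta+u$ exceeds its value at $\beta$ by at most $1/n$. Since $\|\beta+u\|_{2,1}-\|\beta\|_{2,1}\ge\|u\|_{2,1}-2\sqrt{s'}\|u\|$,

$$c\|u\|^2+\lambda\|u\|_{2,1}\le6\lambda\sqrt{s'}\varrho+1/n\le7\lambda\sqrt{s'}\varrho.$$

Hence $\|u\|_{2,1}<8\sqrt{s'}\varrho$, which forces $\|u\|=\varrho$. Then $c\varrho\le7\lambda\sqrt{s'}$, contradicting $\varrho=L\lambda\sqrt s$. Thus $\|\tilde\beta-\beta\|\le\varrho$. Note that $h\le\varrho\preccurlyeq h$.

If $\|\tilde\beta_{-1}\|>2\varrho$, then $\|\beta_{-1}\|\ge h$. Among vectors with at most $s$ nonzero slope groups, $\beta^0$ is nearest to $\tilde\beta$. So $\|\gamma\|\le2\varrho$, and (4) holds.

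Otherwise $\|\beta_{-1}\|\le3\varrho$, so $\|\beta_{-1}\|\preccurlyeq\min(\|\beta_{-1}\|,h)$. For a scalar $u\ge0$,

$$P(y\le\beta_1+u)-\tau\ge u/B-Bu^2/2-C\|\beta_{-1}\|,$$

and the symmetric bound holds at $\beta_1-u$. By the Dvoretzky–Kiefer–Wolfowitz inequality, the sample quantile is within $C(\|\beta_{-1}\|+L/\sqrt N)$ of $\beta_1$ with overwhelming probability. This gives (4). □

## 2 Proof of Proposition 2

*Population bounds.* Let $F$ be the conditional distribution function of $\varepsilon$. Then $z=E[x\{F(0\mid x)-F(-x^\top\gamma\mid x)\}]$. The Lipschitz condition and (C1) yield

$$cI\preceq J\preceq CI,\qquad\|z-J\gamma\|\le C\|\gamma\|^2,\qquad\|J_{\delta'}-J\|\le C\delta'\quad(\delta'>0). \tag{A-1}$$

*The matrix $H$.* Let $p_A$ be the number of coordinates in $A$, so $p_A\preccurlyeq nh^2$. The choice of $M$ gives

$$h^{1/3}\le\kappa\le n^{-\eta/(2M+2)}.$$

The matrix $(\hat J_{\delta_0})_{AA}$ is a sample second-moment matrix of vectors with sub-Gaussian norm at most $B/\sqrt\kappa$. Except with probability $2e^{-q}$, it is within $C\kappa^{-1}\sqrt{(p_A+q)/N}$ of its mean (Vershynin 2012, Remark 5.40). This quantity is $\preccurlyeq h/\kappa\le\kappa^2$, hence at most $\kappa$. We condition on such an $H$, for which $\|H\|\le C$.

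*Bias.* Let $E_j$ and $F_j$ be the means of $\hat E_j$ and $\hat F_j$. By (A-1) and the preceding bound, $\|E_j\|$ and $\|F_j\|$ are at most $C\kappa^j$. Moreover,

$$\sum_{j\ge0}F_j=J,\qquad\sum_{j\ge1}E_j=\Pi-HJ\Pi,\qquad J_{AA}^{-1}=\sum_{l\ge0}\Big(\sum_{j\ge1}E_j\Big)^lH.$$

The factors in each product of (5) and (6) are independent. Thus $EV$ and $EW$ are the expansions of $J_{AA}^{-1}z$ and $z-JJ_{AA}^{-1}z$, truncated at total index $M$.

There are at most $2^i$ products with total index $i\ge1$, and each has norm at most $(C\kappa)^i\|z\|$. The omitted terms therefore have total norm at most $C\kappa^{M+1}\|z\|\le C\delta\|\gamma\|$. With (A-1),

$$\|EV-\gamma^A\|+\|EW-g^A\|\le C(\delta\|\gamma\|+\|\gamma\|^2)\le\Delta. \tag{A-2}$$

*Fluctuations.* For a random vector $X$, define

$$[X]=\sup_{\|u\|=1}\|u^\top(X-EX)\|_q,\qquad\Gamma(X)=\|EX\|/h+\sqrt n\,[X].$$

By (C1), $[\hat z]\preccurlyeq n^{-1/2}$. Since $\|z\|\preccurlyeq h$, we have $\Gamma(H\hat z)\preccurlyeq1$.

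Rosenthal's inequality bounds the $q$th moment norm of a sum of $N$ independent centered copies of $Y$ by $Cq(\sqrt N\|Y\|_2+N^{1/q}\|Y\|_q)$. For unit vectors $u,v$, the variables averaged in $u^\top\hat J_{\delta'}v$ have $\|Y\|_2^2\le C/\delta'$ and $\|Y\|_q\le Cq/\delta'$. Hence

$$\|u^\top(\hat J_{\delta'}-J_{\delta'})v\|_q\preccurlyeq(n\delta')^{-1/2}\qquad(\delta'\ge n^{-1/2}). \tag{A-3}$$

Let $\hat G$ be $\hat E_j$ or $\hat F_j$, with $j\le M$ and mean $\bar G$. Let $X$ be supported on $A$ and independent of $\hat G$. Then

$$\big\|\,\|X\|\,\big\|_q\le\|EX\|+\sqrt{p_A}\,[X]\preccurlyeq h\,\Gamma(X).$$

Write $\hat GX-\bar G\,EX=(\hat G-\bar G)X+\bar G(X-EX)$, and apply (A-3) conditionally on $X$. This gives

$$\Gamma(\hat GX)\preccurlyeq(1+h/\sqrt{\delta_j})\,\Gamma(X).$$

Iterate along a product in (5) or (6), and expand the resulting factors $1+h/\sqrt{\delta_j}$. A term containing $i\ge1$ of the quantities $h/\sqrt{\delta_j}$ is at most

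$$(h/\sqrt\kappa)^i\kappa^{-M/2}\le h/\sqrt\delta,$$

because the indices sum to at most $M$ and $h\le\sqrt\kappa$. Summing over the boundedly many products,

$$[V]+[W]\preccurlyeq n^{-1/2}(1+h/\sqrt\delta). \tag{A-4}$$

*Group norms.* Let $X$ be $W$ or $\beta^0+V$, with independent copy $X'$. Put $\phi=\|EX_k\|$. Expand the inner product around the means, and condition on $X'$ in the quadratic term. Then

$$\big\|\langle X_k,X_k'\rangle-\phi^2\big\|_q\le2\phi[X]+\sqrt m\,[X]^2.$$

For real $Y$, $|Y_+^{1/2}-\phi|$ is at most both $|Y-\phi^2|/\phi$ and $|Y-\phi^2|^{1/2}$. Use the first bound if $\phi>m^{1/4}[X]$, and the second otherwise. Except with probability $e^{-q}$,

$$\big|\langle X_k,X_k'\rangle_+^{1/2}-\phi\big|\le9m^{1/4}[X].$$

By (A-4), the right side is at most $\nu$ for a suitable $c_1(\eta)$. A union bound over $k$, together with (A-2), completes the proof. □

## 3 Proof of Proposition 3

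Throughout the algorithm $|A|\le3L^2s$, and each round uses fresh batches. So Proposition 2 holds in every round with overwhelming probability. Define

$$\Phi(A)=\min_{v=\Pi v}(\gamma-v)^\top J(\gamma-v).$$

The minimum is attained at $\gamma^A$. The quantity $\Phi$ does not increase as $A$ grows, and initially it is at most $C$.

Let $R=S\setminus A$. Outside $A$ the vectors $\gamma$ and $\beta$ agree, and on $A$ the vector $g^A$ vanishes. Thus $\Phi(A)=\langle g^A_R,\beta_R\rangle$. By (A-1),

$$c\|\beta_R\|^2\le c\|\gamma-\gamma^A\|^2\le\Phi(A)\le C\|\beta_R\|^2.$$

It follows that $\|g^A_R\|\ge c\|\beta_R\|$ and $\|g_R^A\|^2\ge c\,\Phi(A)$.

Let $G$ consist of the $|R|$ groups outside $A$ with the largest $\hat g_k$. All of them are added in this round. Applying Proposition 2 to $G$ and to $R$,

$$\|g^A_G\|\ge\|g^A_R\|-2(\nu\sqrt{|R|}+\Delta).$$

Moving from $\gamma^A$ in the direction $g^A_G$ gives $\Phi(A\cup G)\le\Phi(A)-\|g^A_G\|^2/\|J\|$. Consequently, for a constant $C_1$,

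$$\|\beta_R\|\ge C_1(\nu\sqrt{|R|}+\Delta)\quad\Longrightarrow\quad\Phi(A\cup G)\le(1-c)\Phi(A). \tag{A-5}$$

For (a), suppose the premise of (A-5) fails in some round. Then $\Phi\le C(\nu\sqrt s+\Delta)^2$ from that round on. If it never fails, the final $\Phi$ is at most $C(1-c)^{L^2}=o(1/n)$. In both cases the final set satisfies $\|\gamma-\gamma^A\|\le C(\nu\sqrt s+\Delta)$. The error in (a) is at most $\nu\sqrt{|A|}+\Delta+\|\gamma-\gamma^A\|$, which proves the claim.

For (b), the premise of (A-5) holds whenever $R\ne\emptyset$, and in that case $\Phi(A)\ge c/n$. Hence $R$ is empty at the end. Then $\beta^0+\gamma^A=\beta$, and Proposition 2 applied to single groups gives (b). □

## 4 Proof of Theorem 1

Let $r_0=\|\beta_{-1}\|\le r$. Since $a\ge t$, we also have $t\sqrt s\le r$. We work on the events of Propositions 1 and 3.

In the first run $\delta=h$, so $\nu\le2L^{c_1}t$. By (4), $L^2\Delta\preccurlyeq h(r_0+n^{-1/2})$, and therefore $L^2\Delta\le(r_0+t)/2$. Proposition 3(a) gives

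$$\big|\|\hat a\|-r_0\big|\le r_0/2+3L^{c_1+2}t\sqrt s.$$

It follows that

$$\max\{\min(r_0,h),\,n^{-1/2}\}\le\hat r\preccurlyeq\bar r.$$

In particular, $\|\gamma\|\preccurlyeq\hat r$ and $a^*(\hat r)\preccurlyeq a^*(r)$.

The second smoothing level lies in $[n^{-1/2},h]$ because $\hat r\le h$. It is independent of the batches used in the second run. At this level,

$$\frac{th}{\sqrt\delta}\le t+(\hat rt^2h^2)^{1/3},\qquad\delta\hat r\le(\hat rt^2h^2)^{1/3}.$$

Hence $\nu+\Delta\le L^{c_2}a^*(\hat r)$ for some $c_2=c_2(\eta)$. This is the constant used in Algorithm 2.

For $c_*$ large enough, $a\ge L^{c_2+1}a^*(\hat r)$, so Proposition 3(b) applies. Inactive groups have $\hat a_k\le L^{c_2}a^*(\hat r)$, while active groups have $\hat a_k\ge(L-1)L^{c_2}a^*(\hat r)$. Thus $\hat S=S$ with overwhelming probability.

The computation consists of one second-order cone program, solved to accuracy $1/n$, and $O(L^2)$ matrix operations. It therefore takes polynomial time. □

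**Remark (mean regression).** Keep (C1) and (C3), but suppose that $\varepsilon$ is sub-Gaussian with $E(\varepsilon\mid x)=0$. As pilot, use the least-squares lasso cut to its intercept and $s$ largest groups. Its error is $\preccurlyeq h$ by the restricted eigenvalue property of such designs (Rudelson and Zhou 2013). Replace $\hat z$ by the average of $x_i(y_i-x_i^\top\beta^0)$, and every $\hat J_{\delta'}$ by the sample Gram matrix. Then $z=J\gamma$ exactly, with $J=Exx^\top$, and (A-3) holds with right side $n^{-1/2}$. For $\delta=n^{-1/2}$, the proofs of Propositions 2 and 3 give $\nu+\Delta\preccurlyeq t$. So $a\ge L^{c_*}t$ suffices for every $r$.

## 5 Proof of Theorem 2

We build two mixtures of laws in $\mathcal P(a,r)$. Group 2 is inactive under the first and active under the second. It suffices to show that the total variation distance between their $n$-sample laws tends to zero.

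### Hidden directions

Let all non-intercept predictors be independent standard normal variables. Let $x_{(2)}$ denote group 2. Let $x_{\mathrm{bg}}\in\mathbb R^d$ collect groups $3,\dots,s+1$, so that $d=(s-1)m\ge nh^2/2$. The remaining predictors play no role.

Draw $u$ and $v$ independently and uniformly from $\{\pm m^{-1/2}\}^m$ and $\{\pm d^{-1/2}\}^d$. Put

$$\theta=(u,v),\qquad U=u^\top x_{(2)},\qquad T=v^\top x_{\mathrm{bg}},\qquad b=\bar r/L^2.$$

Given $\theta$, the variables $U$ and $T$ are independent and standard normal. The conditional quantile will be $b_0T$ under the null, for some $b_0\in(0,b]$, and $bT+aU$ under the alternative.

To meet the signal constraints, add the same known term $x_{\mathrm{bg}}^\top\beta^\circ$ to the response under both hypotheses, where each group of $\beta^\circ$ has norm $a+b/\sqrt{s-1}$. All active groups then have norm in $[a,\,a+2b/\sqrt{s-1}]$, and the total norm is at most $a\sqrt s+2b\le r$. If $r=2a\sqrt s$, the group norms lie in $[a,2a]$. A known shift does not affect total variation, so we omit it from now on.

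### Error laws

Fix a smooth density $f_0$ with $\tau$-quantile zero and bounded derivatives of every order. We require that $f_0$ equal a constant $c_0$ on $[-1,1]$ and that $\log f_0$ be 1-Lipschitz. Such a density is obtained by taking $c_0$ small and smoothly attaching exponential tails of suitable widths. Let $F_0$ be its distribution function.

Fix also two smooth functions. The cutoff $\chi$ is supported on $[-1/2,1/2]$ and equals 1 on $[-1/4,1/4]$. The function $\Omega$ has period 1 and mean zero, and equals 1 on $[-1/8,1/8]$.

Under the null, $y=b_0T+\varepsilon$, with $\varepsilon\sim f_0$ independent of $x$. Under the alternative, on the box $\{|U|,|T|\le L\}$, the conditional distribution function of $y$ is

$$F_0(y-b_0T)+c_0\,\chi(y/w)\,\psi(y,U,T). \tag{A-6}$$

Off the box, $y=bT+aU+\varepsilon$ with $\varepsilon\sim f_0$. Write $D=\partial_y\{\chi(y/w)\psi\}$. We choose $b_0$, $w\le1$ and $\psi$ according to three exhaustive cases. All bounds in these cases refer to the box.

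*Case 1: $a\le t/L^2$.* Take $b_0=b$, $w=1$ and $\psi=-aU$. Then $|D|+|\partial_yD|\le CaL$.

*Case 2: $t/L^2<a\le\bar r^{\,2}/L^8$.* Take $b_0=b$, $w=1$, $\zeta=b/L$ and

$$\psi=-aU\,\Omega\{(y-bT)/\zeta\}.$$

Since $a\le\zeta^2/L^2$, we have $|aU|/\zeta\le1/8$, $|D|\le C\zeta/L$ and $|\partial_yD|\le C/L$.

*Case 3: $a>\max(t/L^2,\ \bar r^{\,2}/L^8)$.* The hypothesis $a\le L^{-9}a^*(r)$ now implies

$$a^3\le8L^{-27}\,\bar r\,t^2h^2. \tag{A-7}$$

Put $\alpha=a/b$. The inequality $a>\bar r^{\,2}/L^8$ gives $b\le\alpha L^4$. Combining $t<L^2a$ with (A-7) gives $\alpha\le h^2$. Take $b_0=b-a^2/b$, $w=\alpha L^6$ and

$$\psi=-\alpha\{yUT-bU(T^2-1)-a(U^2-1)T\}.$$

This function has mean zero in $U$ and, separately, in $T$. It also satisfies the identity

$$y-b_0T+\psi=(y-bT-aU)(1-\alpha UT). \tag{A-8}$$

Since $a\le b$ and $bL\le w/L$, we have $|\psi|\le C\alpha wL^2$ for $|y|\le w/2$. Hence $|D|\le C\alpha L^2$ and $|\partial_yD|\le CL^{-4}$.

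In every case, $D$ and $\partial_yD$ tend to zero uniformly, and $D$ is supported where $f_0(y-b_0T)=c_0$. So (A-6) is a distribution function with a bounded Lipschitz density, which is at least $c_0/2$ on $[-1/2,1/2]$.

For $|y|\le w/4$, (A-6) equals $\tau+c_0(y-b_0T+\psi)$. The point $y=bT+aU$ lies in this range, and $y-b_0T+\psi$ vanishes there. This is immediate in Cases 1 and 2, and follows from (A-8) in Case 3. The conditional quantile is therefore exactly $bT+aU$. All the laws constructed belong to the required class when $B$ is large.

### Truncation

Replace each of the polynomial factors $U$, $T$, $U^2-1$ and $T^2-1$ in $\psi$ by a bounded version. Keep its value when the variable lies in $[-L,L]$, and otherwise use its conditional mean given that the variable lies outside $[-L,L]$. Leave the argument of $\Omega$ unchanged. These factors still have mean zero, and the bounds on $D$ now hold everywhere. Denote the resulting function by $D_\theta$.

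Put $\bar T=T\,\mathbb 1(|T|\le L)$. Consider the auxiliary null and alternative conditional densities

$$f_0(y-b_0\bar T)\qquad\text{and}\qquad f_0(y-b_0\bar T)+c_0D_\theta.$$

They agree with the original densities on the box. The $n$-sample laws change by at most $4ne^{-L^2/2}=o(1)$ in total variation. It is thus enough to compare the auxiliary mixtures $Q_0$ and $Q_1$.

Let $P_*$ be the law under which the predictors keep their Gaussian distribution and $y$ is independent of them, with density $\bar f(y)=Ef_0(y-b_0\bar T)$. Inner products and norms of functions below are taken in $L_2(P_*)$.

The null density relative to $P_*$ is $\ell_v=f_0(y-b_0\bar T)/\bar f(y)$. On the support of $D_\theta$, we have $\bar f=c_0$ and $\ell_{v'}=1$ for every $v'$. Hence the alternative density is $\ell_v(1+D_\theta)$. Put

$$\Lambda_0=n\|\ell_v-1\|^2,\qquad\Lambda_1=n\|D_\theta\|^2.$$

Neither depends on $\theta$. Since $\log f_0$ is Lipschitz, $|\ell_v-1|\le CbL$, and so

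$$\Lambda_0/d\le C\bar r^{\,2}/(h^2L^2). \tag{A-9}$$

For two parameters $\theta,\theta'$, write $\omega_u=u^\top u'$ and $\omega_v=v^\top v'$. We use Mehler's formula: normalized Hermite polynomials of two standard normal variables with correlation $\omega$ have inner product $\omega^j$ if both have degree $j$, and zero if their degrees differ.

### The divergence in terms of posterior overlaps

Let $\pi_n$ be the posterior of $\theta$ under the null. Then

$$\frac{dQ_1}{dQ_0}=\int\prod_{i=1}^n\{1+D_\theta(y_i,x_i)\}\,\pi_n(d\theta).$$

Expand the product over subsets $I\subset\{1,\dots,n\}$. The terms are orthogonal under $Q_0$, because $D_\theta$ has mean zero in $x_{(2)}$ and $\pi_n$ does not depend on group 2.

The term indexed by $I$ vanishes unless $|y_i|\le1/2$ for all $i\in I$. On that event, these observations have null likelihood 1 for every $v$. So $\pi_n$ equals the posterior given the other observations, and the predictive density of the observations in $I$, relative to $P_*$, equals 1. Squaring and integrating, the chi-square divergence of $Q_1$ from $Q_0$ is

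$$\mathcal X=\sum_{k=1}^n\binom nk\,\mathbb E_k\langle D_\theta,D_{\theta'}\rangle^k. \tag{A-10}$$

Under $\mathbb E_k$, the parameters $\theta$ and $\theta'$ are two independent draws from the null posterior given $n-k$ observations, and these observations are averaged over as well. The pair $(u,u')$ keeps its prior law and is independent of $(v,v')$. By Khintchine's inequality,

$$\mathbb E_k|\omega_u|^k\le(k/m)^{k/2}. \tag{A-11}$$

### The overlap of the background

Let $\mathcal L_v$ be the null likelihood of $n-k$ observations, and $\bar{\mathcal L}$ its prior average. For $\vartheta>0$, let $Y$ be the integral of $\mathcal L_v\mathcal L_{v'}\mathbb 1(|\omega_v|>\vartheta)$ over two independent prior draws. Since $Y\le\bar{\mathcal L}^2$,

$$\mathbb P_k(|\omega_v|>\vartheta)=E_*(Y/\bar{\mathcal L})\le E_*Y^{1/2}\le(E_*Y)^{1/2}.$$

For each $y$, the function $\ell_v-1$ has mean zero in $T$. Mehler's formula gives $\langle\ell_v,\ell_{v'}\rangle\le1+|\omega_v|\Lambda_0/n$. Thus $E_*Y$ is at most the prior mean of $e^{\Lambda_0|\omega_v|}\mathbb 1(|\omega_v|>\vartheta)$.

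If $\vartheta\ge8\Lambda_0/d$, then $\Lambda_0|\omega_v|\le d\omega_v^2/4-d\vartheta^2/8$ on this event. Under the prior, $Ee^{d\omega_v^2/4}\le\sqrt2$. Hence

$$\mathbb P_k(|\omega_v|>\vartheta)\le2e^{-d\vartheta^2/16}\qquad(\vartheta\ge8\Lambda_0/d), \tag{A-12}$$

and, by integration,

$$(\mathbb E_k|\omega_v|^k)^{1/k}\le8\Lambda_0/d+C\sqrt{k/d}. \tag{A-13}$$

### Completion in the three cases

*Case 1.* Mehler's formula gives $n|\langle D_\theta,D_{\theta'}\rangle|\le\Lambda_1|\omega_u|$. Also $\Lambda_1\le Cna^2L^2\le C\sqrt m/L^2$. By (A-10), (A-11) and $k!\ge(k/e)^k$,

$$\mathcal X\le\sum_{k\ge1}(C/L^2)^k\to0.$$

*Case 2.* For fixed $y$ and $U$, the function $D_\theta$ is periodic in $T$, with period $1/L$ and mean zero. Suppose $|\omega_v|\le1/2$. Under $P_*$, given $y$, $x_{(2)}$ and $v'^\top x_{\mathrm{bg}}$, the variable $T$ is normal with variance at least $3/4$. By its Fourier series, the law of $T$ modulo $1/L$ is within $Ce^{-L^2}$ of uniform in total variation. So $|\langle D_\theta,D_{\theta'}\rangle|\le Ce^{-L^2}$.

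For the other pairs, use $|\langle D_\theta,D_{\theta'}\rangle|\le\Lambda_1/n$. By (A-9), the bound (A-12) applies with $\vartheta=1/2$. Therefore

$$\mathcal X\le(1+Ce^{-L^2})^n-1+2e^{\Lambda_1-d/64}.$$

Here $\Lambda_1\le Cn\zeta^2=o(d)$. The inequalities defining this case give $h^2\ge t$, so $d\ge\sqrt n/2$. Thus $\mathcal X\to0$.

*Case 3.* Now $D_\theta$ has mean zero separately in $U$ and in $T$. Mehler's formula gives

$$n|\langle D_\theta,D_{\theta'}\rangle|\le\Lambda_1|\omega_u||\omega_v|.$$

The support of $D_\theta$ in $y$ has length at most $w$. By (A-7),

$$\Lambda_1\le Cnw\alpha^2L^4=CL^{16}n(a/\bar r)^3\le CL^{-11}\sqrt m\,h^2/\bar r^{\,2}.$$

Next, $r^2\ge4sa^2\ge st^2/L^4=h^2/(\sqrt mL^4)$, and the same lower bound holds for $\bar r^{\,2}$. So $d^{-1/2}\le m^{-1/2}\le L^4\bar r^{\,2}/h^2$. By (A-9) and (A-13),

$$(\mathbb E_k|\omega_v|^k)^{1/k}\le C\sqrt k\,L^4\,\bar r^{\,2}/h^2.$$

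Substituting these bounds and (A-11) into (A-10),

$$\mathcal X\le\sum_{k\ge1}\frac{(CkL^{-7})^k}{k!}\to0.$$

In all three cases the total variation distance tends to zero. The two mixtures have different active sets, so the two average error probabilities of any procedure sum to at least $1-o(1)$. This proves Theorem 2. □

## 6 Proofs of Corollaries 1–3

*Corollary 1.* For $r=\infty$, (2) equals $t+h^2+t^{2/3}h$. Since $t\le1$, the last term is at most $t^{1/2}h\le(t+h^2)/2$. Apply Theorems 1 and 2.

*Corollary 2.* Take $r=2a\sqrt s$, and let $\gg$ mean larger by a power of $n$. We use the identity $s^{1/4}th=(sm)^{3/4}/n$.

If $\xi<\xi_*$, then $a\gg t$ and $a^3\gg a\sqrt s\,t^2h^2$. So $a$ dominates the first and third terms of (2). It dominates the second term, $\min(4a^2s,h^2)$, if $a\ll1/s$ or $a\gg h^2$. Theorem 1 then applies.

Conversely, if $1-\sigma-\mu<\xi<\sigma$, the second term dominates $a$. If $\xi>1/2-\mu/4$, the first term does. Suppose finally that $\xi>1-3(\sigma+\mu)/4$. The third term dominates $a$ when $r\le h$, and the second term, $h^2$, does when $r>h$. In each of these cases Theorem 2 applies.

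*Corollary 3.* The two positive statements follow from Corollary 2, since the class has only become smaller.

For the negative statement, use Case 2 of Sect. 5. There, for $i\le j$,

$$|\partial_y^iD|\le C_j\,aL/\zeta^{i+1},\qquad\zeta=\bar r/L^3.$$

The construction therefore lies in the smoother class whenever $t/L^2<a\le\bar r^{\,j+1}/L^{3j+5}$. For $\xi<1/10$, we have $a\gg t$ and $2a\sqrt s\ge h$, so $\bar r=h$. Finally $h^{j+1}\asymp n^{-1/20}$, so the required inequality holds for $\xi>1/20$. □
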